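# Learning Set Functions with Limited Complementarity and Limited Dependence

Claude

*Autonomous unpublished manuscript*

## Abstract

We study PMAC-learning of monotone nonnegative set functions with complementarity of order $k$ (SMW-$(k-1)$ or MPH-$k$) when the items in a sample are dependent. We use a semi-random model, in which an adversary may correlate the items but controls the probability of each only up to a factor $\rho$. We give an algorithm with approximation factor $(1+\gamma)\rho^k$, with no Lipschitz or minimum-value assumption, and prove that $\rho^k$ is optimal for MPH-$k$. In particular, the factor is $1+\gamma$ under every product distribution. The guarantee persists when the training data are independent and only the test set is semi-random, and in that setting $\rho^k$ is optimal for both hierarchies. For fixed $k,\gamma,\rho$ and confidence, the running time is $n^{\tilde O(\log(1/\varepsilon))}$, where $\varepsilon$ is the error probability. The exponent grows roughly exponentially with $k/\gamma$.

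## Introduction

A seller who has seen what a customer pays for some bundles would like to predict the value of the next one. How well this can be done depends on how the items interact in the valuation, and on how they interact in the process that generates bundles. If that process is arbitrary, the outlook is poor even without complements. Polynomially many samples cannot beat a factor $\tilde\Omega(n^{1/3})$ for submodular functions (Balcan and Harvey 2011), or $\tilde\Omega(\sqrt n)$ for XOS functions (Balcan et al. 2012).

Zhang (2019), extending Balcan and Harvey, showed that limited complementarity does not by itself prevent learning. Functions of supermodular width $d$ can be learned within a factor $O((d+1)^2\log(1/\varepsilon))$, provided that items appear independently, all marginals are at most 1, and all nonzero values are at least 1.

These provisos exclude much of what makes complements interesting. Items that are valuable together tend to be offered together. Also, under the two regularity assumptions no item adds more than the value of the cheapest useful bundle, and the algorithm accordingly predicts the same number for every bundle it considers useful. We therefore ask:

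*How accurately can a function with limited complementarity be learned when its values are unrestricted and the items are dependent?*

We measure dependence by a ratio $\rho\ge1$, with $\rho=1$ for product distributions. The dependence turns out to be the base of the answer, and the complementarity its exponent.

**Theorem 1** (Main Theorem (Informal)). *Fix $k$, $\rho\ge1$, $\gamma>0$ and the confidence. Under every $\rho$-semi-random distribution, monotone nonnegative functions in SMW-$(k-1)$ or MPH-$k$ can be learned within a factor $(1+\gamma)\rho^k$, with error probability $\varepsilon$, in time $n^{\tilde O(\log(1/\varepsilon))}$. For MPH-$k$ and $\rho>1$, every factor below $\rho^k$ requires $2^{\Omega(n)}$ samples.*

All set functions in this paper are nonnegative and monotone, on a ground set $[n]$ with $n\ge2$ unless stated otherwise. We use the following notation.

- $f(S|T)=f(S\cup T)-f(T)$.
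- $a(S)=\sum_{i\in S}a_i$ and $p^S=\prod_{i\in S}p_i$.
- $\mu_p$ is the product distribution that includes item $i$ with probability $p_i$.

### PMAC-Learning under Limited Dependence

**Definition 1** (PMAC-Learning (Balcan and Harvey 2011)). An algorithm learns $f$ under $\mathcal D$ with factor $\alpha$ and parameters $(\varepsilon,\delta)$ if, given independent samples $(S_i,f(S_i))$ with $S_i\sim\mathcal D$, it outputs with probability at least $1-\delta$ a function $\hat h$ satisfying
$$\Pr_{S\sim\mathcal D}[\hat h(S)\le f(S)\le\alpha\hat h(S)]\ge1-\varepsilon .$$

We do not require $\hat h$ to lie in the target class. We also state running times explicitly, instead of building polynomial dependence on $1/\varepsilon$ into the definition.

Our distributions follow the semi-random models of Santha and Vazirani (1986) and Blum and Spencer (1995).

**Definition 2** (Semi-Random Distributions). Let $p,q\in[0,1]^n$ satisfy $p_i\le q_i\le\rho p_i$. Draw $U_1,\dots,U_n$ independently and uniformly from $[0,1)$, and set
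$$X^-=\{i:U_i<p_i\},\qquad X^+=\{i:U_i<q_i\}.$$
The random family $\{S:X^-\subseteq S\subseteq X^+\}$ is a *$\rho$-window with base $p$*. A distribution is *$\rho$-semi-random* if a sample from it can be coupled with a $\rho$-window so that it always lies in the window.

In other words, chance forces some items in and some out, and an adversary who sees everything decides the rest.

The model covers every distribution in which the probability of item $i$, given the outcomes of items $1,\dots,i-1$, always lies in $[p_i,q_i]$. To see this, include $i$ when $U_i$ is below that conditional probability. Examples are:

- Markov random fields of maximum weighted degree $\Delta$, with $\rho=e^{4\Delta}$ and no mixing assumption (Cai and Oikonomou 2021, Lemma 1);
- arbitrary mixtures of product distributions with marginals in $[p_i,q_i]$;
- arbitrary distributions after each coordinate is flipped independently with probability $\sigma\in(0,1/2]$, with $\rho=(1-\sigma)/\sigma$.

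### Classes of Set Functions

- *Supermodular width.* By Theorem 1 of Chen, Teng, and Zhang (2019), $f\in$ SMW-$d$ iff for all $B\subseteq C$ and $v\notin C$,
$$f(v|C)\le\max\{f(v|B\cup T):T\subseteq C\setminus B,\ |T|\le d\}.\tag{1}$$
SMW-0 is the class of submodular functions.
- *Maximum over positive hypergraphs* (Feige et al. 2015). $f\in$ MPH-$k$ if $f$ is a maximum of functions $S\mapsto\sum_{e\subseteq S,\,|e|\le k}c_e$ with $c_e\ge0$. MPH-1 contains the XOS functions.
- *Supermodular degree* (Feige and Izsak 2013). $f\in$ SD-$d$ if, for every item, at most $d$ other items can ever raise its marginal. This class lies in both SMW-$d$ and MPH-$(d+1)$.

Our main result uses one property that these classes share.

**Definition 3** (Supported Functions). A function $f$ is *$k$-supported* if every set $S$ has *prices* $a\in\mathbb R_{\ge0}^S$ with $a(S)\le k$ and
$$f(S')\ge\big(1-a(S\setminus S')\big)f(S)\quad\text{for all }S'\subseteq S.$$

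**Lemma 1.** *Functions in MPH-$k$ or SMW-$(k-1)$ are $k$-supported. For SMW-$(k-1)$, the prices can be chosen so that $a_if(S)\le k\max\{f(T):T\subseteq S,\ |T|\le k\}$.*

**Lemma 2.** *If $f$ is $k$-supported and $J$ contains each item independently with probability $t$, then $\mathbb E f(S\cap J)\ge t^kf(S)$.*

Neither lemma needs a new idea. The SMW prices are the greedy weights in the proof of Zhang's (2019) Lemma 2. Our Lemma 2 is a consequence of self-boundedness (cf. Feldman, Kothari, and Vondrák 2020; Bangachev and Weinberg 2023). These and other deferred proofs follow the references.

### Our Results and Techniques

**Guaranteed values.** For a small bundle $T$, let $g(T)$ be a very low quantile of $f(T\cup Y)$ with $Y\sim\mu_p$. This is the value that $T$ guarantees against a random background. Our structural result (Corollary 1) says that $f(S)$ is approximated by the best guarantee among the small bundles inside $S$. With high probability this holds simultaneously for all $S$ in a window.

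**The combinatorial subtask.** We first show that this prediction rarely overshoots. A union bound over all small bundles would cost a power of $n$. However, only bundles that guarantee more than all their proper subsets matter. The expected number of these in a random set is bounded independently of $n$.

**The statistical subtask.** The main step shows that the prediction rarely undershoots. We split a set into a few heavy items and many light ones, discarding a range of ranks with small total price. We then confine the heavy items to a random part of the ground set. This lets us replace the light items by a fresh sample, with a failure probability small enough to cover every relevant choice of heavy items.

**Putting it together.** A greedy algorithm learns such a predictor without knowing $p$, $q$ or the adversary (Theorem 4). For SMW-$(k-1)$ with fixed $k$, it can also be run in time polynomial in $n$ and $1/\varepsilon$. Under product distributions it then attains Zhang's factor, up to a constant, without either regularity assumption.

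**Hardness.** The factor $\rho^k$ is optimal for MPH-$k$ (Theorem 5). With independent training data and a semi-random test set, it is optimal already for SD-$(k-1)$ (Theorem 6). The exponent of $n$ must grow at least linearly in $k/\gamma$ (Theorem 7).

Two questions remain open. One is the gap between this linear exponent and our roughly exponential one. The other is the optimal factor for SMW when training and test distributions coincide.

### Additional Related Work

The closest learning results are due to Feldman and Vondrák (2016), who obtain a factor $1+\gamma$ under the uniform distribution. For submodular functions their running time is $\tilde O(n^2)2^{\tilde O(1/(\gamma\varepsilon)^2)}$, which has a better dependence on $n$ than ours. For XOS functions it is doubly exponential in both $1/\gamma$ and $1/\varepsilon$. Our result allows complements, arbitrary biases and dependence, and is quasipolynomial in $n/\varepsilon$. Chandrasekaran et al. (2026) and Feng et al. (2026) develop low-degree learning of Boolean classes under certain graphical models.

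Corollary 1 is related to Friedgut's conjecture, recently proved by Liu and Meng (2026); see also Filmus and Minzer (2026). For bias at most $1/2$, Liu and Meng approximate a monotone Boolean function of total influence $K$ by a DNF of width $\exp(O((K+1)^2/\varepsilon^2))$. We assume prices instead of an influence bound. In return, our width is nearly logarithmic in $1/\varepsilon$, and the approximation is multiplicative and holds throughout a window. We do not use their theorem.

Several ingredients come from elsewhere. Lemma 3 adapts to quantiles the robust sunflower argument of Rossman (2014), used for DNF sparsification by Gopalan, Meka, and Reingold (2013). Prices are one-sided fractional certificates, which Lovett and Zhang (2023) connected to Talagrand's inequality. Our hypotheses are the pseudo-Boolean DNFs of Raskhodnikova and Yaroslavtsev (2013), and our algorithm is a noise-tolerant variant of Rivest's (1987) decision list learner.

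## The Combinatorial Subtask: Few Bundles Matter

**Definition 4** (Guaranteed Values). Let $u$ be a set function and $Y\sim\mu_p$. Let the *levels* $\eta_0,\dots,\eta_r\in(0,1)$ satisfy $\eta_{j-1}\ge3\eta_j$. For $|T|\le r$, the *guaranteed value* of $T$ is
$$g(T)=\max\{\theta:\Pr[u(T\cup Y)<\theta]\le\eta_{|T|}\}.$$
The set $T$ is *essential* if $g(T)>g(S)$ for all $S\subsetneq T$.

We will use three immediate facts:

- $g(T)\ge u(T)$;
- $\Pr[u(T\cup Y)\le g(T)]>\eta_{|T|}$;
- for every $S$, $\max\{g(T):T\subseteq S,\ |T|\le r\}$ is attained at an essential set, namely any minimal maximizer.

**Lemma 3** (Sparsity of Essential Sets). *Let $\mathcal E_j$ be the family of essential sets of size $j$, where $1\le j\le r$. If $K\ge16j\ln(1/\eta_j)$, then for all $|S|\le j$,*
$$\sum_{T\in\mathcal E_j,\ T\supseteq S}p^{T\setminus S}\le K^{j-|S|}.\tag{2}$$
*If $K\ge16r\ln(1/\eta_r)$, the number of essential subsets of $Y$ has second moment at most $(K+2)^{2r}$.*

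*Proof.* We use Janson's (1990) inequality. If $N$ counts the members of a family of nonempty sets that are contained in $Y$, then
$$\Pr[N\le\mathbb EN/2]\le\exp\big(-(\mathbb EN)^2/(8\bar\Delta)\big).$$
Here $\bar\Delta=\sum p^{P\cup P'}$, over ordered pairs of intersecting members, including equal pairs.

Suppose (2) fails, and take a largest $S$ for which it does. Then $s=j-|S|\ge1$. Let $\mathcal P=\{T\setminus S:S\subseteq T\in\mathcal E_j\}$, and let $N$ count its members contained in $Y$. Thus $\nu=\mathbb EN>K^s$. Grouping pairs by their intersection, and using the maximality of $S$ and $K\ge j$, we get
$$\bar\Delta\le\sum_{P\in\mathcal P}p^P\sum_{\emptyset\ne J\subseteq P}K^{s-|J|}=\nu K^s\big((1+1/K)^s-1\big)\le\frac{2j\nu^2}K.$$
Hence $\Pr[N\le\nu/2]\le e^{-K/(16j)}\le\eta_j$.

Let $\theta=\min_{P\in\mathcal P}g(S\cup P)$. Each $S\cup P$ is essential, so $\theta>g(S)$. Let $F$ be the event $u(S\cup Y)<\theta$. Then
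$$\mathbb E[N\mathbf 1_F]=\sum_{P\in\mathcal P}p^P\Pr[u(S\cup P\cup Y)<\theta]\le\nu\eta_j .$$
So $\Pr[F]\le\eta_j+2\eta_j\le\eta_{|S|}$. This gives $g(S)\ge\theta$, a contradiction.

For the last claim, let $N_j$ count the members of $\mathcal E_j$ inside $Y$. By (2),
$$\mathbb EN_j^2\le\sum_{T\in\mathcal E_j}p^T\sum_{J\subseteq T}K^{j-|J|}\le(K+1)^{2j}.$$
The total count, including the empty set, therefore has $L^2$ norm at most $\sum_{j=0}^r(K+1)^j\le(K+2)^r$. □

**Parameters.** Fix an integer $k\ge1$, an upper bound $R\ge1$ on $\rho$, $\gamma\in(0,1]$ and $\varepsilon\in(0,1)$. Set
$$\beta=\frac\gamma8,\qquad\lambda=\frac\varepsilon8,\qquad\eta_0=\frac{\beta\lambda^2}{R^k},\qquad L=\ln\frac1{\eta_0},\qquad\Gamma=16RL,$$
and $\eta_j=\eta_0(\Gamma j)^{-7j}$ for $j\ge1$. Then $L\ge1$ and
$$\ln(1/\eta_j)\le8\Gamma j^2\qquad(j\ge1).\tag{3}$$

Given $f$, $p$ and a width $w$, from now on $g$ denotes the guaranteed value for $f$ at levels $\eta_0,\dots,\eta_w$. Let $\mathcal E$ be its family of essential sets, and define
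$$h(S)=\max\{g(T):T\subseteq S,\ |T|\le w\}.$$

The next lemma passes from product distributions to windows.

**Lemma 4.** *For every set function $u$, set $T$, threshold $\theta$ and $\rho$-window with base $p$,*
$$\Pr[\text{some }S\text{ in the window has }T\subseteq S,\ u(S)<\theta]\le\rho^{|T|}\Pr_{Y\sim\mu_p}[T\subseteq Y,\ u(Y)<\theta].$$

*Proof.* By monotonicity, the event implies both $T\subseteq X^+$ and $u(T\cup X^-)<\theta$. These two events depend on disjoint coordinates, so their joint probability is $q^T\Pr[u(T\cup Y)<\theta]$. Now use $q^T\le\rho^{|T|}p^T$. □

**Theorem 2** (No Overshooting). *For every $f$ and $w$,*
$$\sum_{T\in\mathcal E}R^{3|T|}p^T\eta_{|T|}\le2\eta_0.\tag{4}$$
*If $\rho\le R$, then with probability at least $1-2\eta_0$, all $S$ in a $\rho$-window with base $p$ satisfy $h(S)\le f(S)$.*

*Proof.* By (3), Lemma 3 applies to $\mathcal E_j$ with $K=(\Gamma j)^3$. Sets of size $j\ge1$ thus contribute at most $R^{3j}(\Gamma j)^{-4j}\eta_0\le\Gamma^{-j}\eta_0$, and (4) follows.

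If $h(S)>f(S)$, then some essential $T\subseteq S$ has $f(S)<g(T)$. By Lemma 4, this happens somewhere in the window with probability at most $\sum_{T\in\mathcal E}\rho^{|T|}p^T\eta_{|T|}\le 2\eta_0$. □

## The Statistical Subtask: Concentration without Lipschitzness

Let $m=\lceil k/\beta\rceil$, and define
$$r_0=\lceil L\rceil,\qquad r_{t+1}=\lceil900m^2r_t\ln(\Gamma mr_t)\rceil,\qquad w^*=r_m.$$
A deferred calculation gives
$$w^*\le L\,(m\ln\Gamma)^{O(m)}.\tag{5}$$
So $w^*$ does not depend on $n$ or $p$, and it is $\tilde O(\log(1/\varepsilon))$ for fixed $k,\gamma,R$.

**Theorem 3** (Uniform Concentration). *Let $f$ be $k$-supported and $w=w^*$. With probability at least $1-\eta_0$ over $Y\sim\mu_p$,*
$$h(Z)\ge(1-3\beta)f(Z)\quad\text{for every }Z\subseteq Y.$$

We use Talagrand's (1995) convex distance inequality. For a nonempty family $\mathcal A$, let
$$d(V,\mathcal A)=\sup_{b\ge0,\ \|b\|_2\le1}\ \min_{V'\in\mathcal A}b(V\triangle V').$$
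Under any product distribution, $\Pr[V\in\mathcal A]\cdot\Pr[d(V,\mathcal A)\ge t]\le e^{-t^2/4}$.

### Replacing the Light Items

Fix integers $1\le r\le w$ and $r'\ge1$, and a set $I\subseteq[n]$ with complement $\bar I$. Heavy items will come from $I$ and light items from $\bar I$.

A *witness* is a triple $(H,b,\theta)$ with $H\subseteq I$, $|H|\le r$, $b\in\mathbb R_{\ge0}^{\bar I}$, $\|b\|_2^2\le4k^2/r'$ and $\theta\ge0$, such that
$$f(H\cup V')\ge\big(1-b(\bar I\setminus V')\big)\theta\quad\text{for all }V'\subseteq\bar I.$$
For $W\subseteq I$ and $V\subseteq\bar I$, let $\psi_V(W)$ be the largest $\theta$ in a witness with $H\subseteq W$ and $\operatorname{supp}b\subseteq V$. It exists by compactness, since $(\emptyset,0,0)$ is a witness and every witness has $\theta\le f([n])$. The function $\psi_V$ is monotone.

**Lemma 5.** *Fix $W\subseteq I$, and let $V,V'$ be independent samples of $\mu_p$ restricted to $\bar I$. The event*
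$$F(W):\quad f(W\cup V')<(1-\beta)\psi_V(W)$$
*has probability at most $2e^{-r'/(32m^2)}$.*

*Proof.* Write $s=e^{-r'/(32m^2)}$. For $\theta\ge0$, let
$$\mathcal A_\theta=\{V':f(W\cup V')<(1-\beta)\theta\},\qquad\mathcal B_\theta=\{V:\psi_V(W)\ge\theta\}.$$
Suppose $\mathcal A_\theta$ is nonempty, and let $V\in\mathcal B_\theta$ have witness vector $b$. Every $V'\in\mathcal A_\theta$ must have $b(V\setminus V')=b(\bar I\setminus V')>\beta$. Hence
$$d(V,\mathcal A_\theta)\ge\beta/\|b\|_2\ge\sqrt{r'}/(2m).$$
Talagrand's inequality gives $\Pr[\mathcal A_\theta]\Pr[\mathcal B_\theta]\le s^2$. This also holds when $\mathcal A_\theta$ is empty.

Take the largest $\theta$ with $\Pr[\mathcal B_\theta]\ge s$. Then $\Pr[\psi_V(W)>\theta]<s$ and $\Pr[\mathcal A_\theta]\le s$. The event $F(W)$ implies that $\psi_V(W)>\theta$ or $V'\in\mathcal A_\theta$. □

Lemma 5 concerns a fixed $W$. To handle heavy items chosen after $V$ is seen, we apply Lemma 3 again, this time to $\psi_V$.

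**Lemma 6.** *Except with probability $3e^L(\Gamma r)^{10r}e^{-r'/(64m^2)}$ over $Y\sim\mu_p$,*
$$h(H)\ge(1-\beta)\psi_{Y\setminus I}(H)\quad\text{for all }H\subseteq Y\cap I\text{ with }|H|\le r.\tag{6}$$

*Proof.* Let $W=Y\cap I$ and $V=Y\setminus I$, and let $V'$ be a fresh copy of $V$. These three sets are independent.

For each $V$, apply Definition 4 to $\psi_V$ on the ground set $I$, with levels $\eta'_j=3^{-j}\eta_r/2$ for $0\le j\le r$. Let $g_V$ be the resulting guaranteed value, and let $N_V(W)$ count its essential sets inside $W$. By (3), $\ln(1/\eta'_r)\le9\Gamma r^2$. So Lemma 3 applies with $K=144\Gamma r^3\le(\Gamma r)^3-2$, and for every $V$,
$$\mathbb E_W[N_V(W)^2]\le(\Gamma r)^{6r}.$$

Call an essential set $T$ of $g_V$ *false* if $g(T)<(1-\beta)g_V(T)$. Fix $V$ and a false $T$. With probability more than $\eta_r$ over $(W,V')$,
$$f(T\cup W\cup V')\le g(T)<(1-\beta)g_V(T).$$
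With probability at least $1-\eta_r/2$, we have $g_V(T)\le\psi_V(T\cup W)$. Hence $F(T\cup W)$ has probability at least $\eta_r/2$, and so
$$\Pr_{W,V'}[T\subseteq W\text{ and }F(W)]\ge p^T\eta_r/2.$$

Sum over false $T$ and average over $V$. By Cauchy–Schwarz and Lemma 5,
$$\begin{aligned}\Pr[W\text{ contains a false set}]&\le\mathbb E_V\sum_{T\text{ false}}p^T\le\frac2{\eta_r}\mathbb E\big[N_V(W)\mathbf 1_{F(W)}\big]\\&\le2e^L(\Gamma r)^{7r}\cdot(\Gamma r)^{3r}\cdot\sqrt2\,e^{-r'/(64m^2)}.\end{aligned}$$

Suppose $W$ contains no false set. Every $H\subseteq W$ with $|H|\le r$ contains an essential $T$ with $g_V(T)\ge g_V(H)\ge\psi_V(H)$. Therefore $h(H)\ge g(T)\ge(1-\beta)\psi_V(H)$. □

### Choosing the Heavy Items

*Proof of Theorem 3.* For each set $Z$, fix prices $a$ and rank its items by decreasing price. The $m$ intervals of ranks $(r_t,r_{t+1}]$, $0\le t<m$, are disjoint. One of them therefore has total price at most $k/m\le\beta$. Call the least such $t$ the *scale* of $Z$.

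Fix $t$, and write $r=r_t$ and $r'=r_{t+1}$. For $Z$ of scale $t$, let $H$ be its items of rank at most $r$, and $\Lambda$ its items of rank above $r'$. Each item of $\Lambda$ has price at most $k/r'$.

Say that $I$ *suits* $Z$ if $H\subseteq I$ and $a(\Lambda\cap I)\le\beta$. In that case, for every $V'\subseteq\bar I$,
$$f(H\cup V')\ge f\big(H\cup(V'\cap\Lambda)\big)\ge\Big(1-2\beta-a\big((\Lambda\setminus I)\setminus V'\big)\Big)f(Z).$$
Let $b=a/(1-2\beta)$ on $\Lambda\setminus I$, and $b=0$ elsewhere. Then $\|b\|_2^2\le4k^2/r'$, so $(H,b,(1-2\beta)f(Z))$ is a witness. If also $Z\subseteq Y$ and (6) holds for $I$, then
$$h(Z)\ge h(H)\ge(1-\beta)(1-2\beta)f(Z)\ge(1-3\beta)f(Z).$$

Now draw $I$ independently of $Y$, including each item with probability $1/(2m)$. By Markov's inequality, $a(\Lambda\cap I)\le\beta$ with probability at least $1/2$, independently of whether $H\subseteq I$. So $I$ suits any given $Z$ of scale $t$ with probability at least $(2m)^{-r}/2$.

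If $Y$ contains a set $Z$ of scale $t$ that violates the theorem, then (6) fails for every $I$ that suits $Z$. Averaging Lemma 6 over $I$, such $Y$ have probability at most
$$6(2m)^re^L(\Gamma r)^{10r}e^{-r'/(64m^2)}\le\frac{e^{-L}}m.$$
For the last inequality, each of $2L$, $\ln(6m)$, $r\ln(2m)$ and $r\ln(\Gamma r)$ is at most $r\ln(\Gamma mr)$, while $r'/(64m^2)\ge13r\ln(\Gamma mr)$. A union bound over the $m$ scales finishes the proof. □

For supermodular width, a weaker bound holds with much smaller bundles.

**Lemma 7.** *Let $f\in$ SMW-$(k-1)$ and $w=k$. With probability at least $1-\eta_0$ over $Y\sim\mu_p$, every $Z\subseteq Y$ satisfies $f(Z)\le10k^2L\,h(Z)$.*

Since these statements cover all subsets of $Y$, they extend to sets chosen by an adversary.

**Corollary 1** (Structure Theorem). *Let $f$ be $k$-supported and $w=w^*$. Consider a $\rho$-window with base $p$, where $\rho\le R$. With probability at least $1-\lambda^2$,*
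$$f(S)\le(1+\gamma)\rho^kh(S)\quad\text{for all }S\subseteq X^+.\tag{7}$$
*Hence, with probability at least $1-\varepsilon$, we have $h\le f\le(1+\gamma)\rho^kh$ throughout the window. For $f\in$ SMW-$(k-1)$ and $w=k$, the same holds with $12k^2L$ in place of $1+\gamma$.*

*Proof.* Let $c=1/(1-3\beta)$ in the first case and $c=10k^2L$ in the second. Call a set *exceptional* if it has a subset $Z$ with $f(Z)>c\,h(Z)$. This property is closed under supersets, and has probability at most $\eta_0$ under $\mu_p$.

Let $J$ contain each item independently with probability $1/\rho$, and put $\kappa=\beta\rho^{-k}$. The set $X^+\cap J$ has a product distribution with marginals at most $p_i$, so it is exceptional with probability at most $\eta_0$. By Markov's inequality, except with probability $\eta_0/\kappa\le\lambda^2$ over $X^+$,
$$\Pr_J[X^+\cap J\text{ is exceptional}]<\kappa.$$

Fix such an $X^+$ and any $S\subseteq X^+$. The variable $f(S\cap J)$ lies in $[0,f(S)]$, and by Lemma 2 its mean is at least $\rho^{-k}f(S)$. So it is at least $(1-\beta)\rho^{-k}f(S)$ with probability at least $\kappa$. Some $J$ therefore achieves this value while $X^+\cap J$ is not exceptional. For this $J$,
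$$(1-\beta)\rho^{-k}f(S)\le f(S\cap J)\le c\,h(S\cap J)\le c\,h(S).$$
The ratio $c/(1-\beta)$ is at most $1+\gamma$ in the first case and at most $12k^2L$ in the second. Theorem 2 supplies the inequality $h\le f$. □

## Putting Everything Together: Learning under Dependence

The learner cannot estimate $g$ directly, since it may never see a sample from $\mu_p$. Instead it adopts rules of the form "sets containing $T$ are worth at least $\theta$". A rule is adopted when its mistakes are few compared with the number of new samples it covers.

> **Algorithm 1:** Learning from small bundles.
>
> **Input:** samples $\{(S_i,f(S_i))\}_{i\in[\ell]}$ and parameters $w,R,\lambda$.
>
> 1. Mark all samples unclaimed. Leave $\hat g(T)$ undefined for all $|T|\le w$.
> 2. For each distinct label $\theta$ in decreasing order, and each $T$ with $\hat g(T)$ undefined:
>    - Let $x$ be the number of samples with $T\subseteq S_i$ and $f(S_i)<\theta$.
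>    - Let $y$ be the number of unclaimed samples with $T\subseteq S_i$.
>    - If $R^{|T|}x\le\lambda y$, set $\hat g(T)=\theta$ and claim all samples containing $T$.
> 3. **Output** $\hat h(S)=\max\{\hat g(T):T\subseteq S,\ |T|\le w\}$.

Every $\hat g(T)$ is eventually defined, because $x=0$ at the smallest label.

**Theorem 4** (Learnability under Limited Dependence). *Let $f$ be $k$-supported, $w=w^*$ and $\alpha(\rho)=(1+\gamma)\rho^k$. With samples and time $(nR)^{O(w)}\operatorname{poly}(1/\varepsilon,\log(1/\delta))$, Algorithm 1 has the following guarantees.*

*(a) Under every $\rho$-semi-random distribution with $\rho\le R$, it learns $f$ with factor $\alpha(\rho)$ and parameters $(\varepsilon,\delta)$.*

*(b) If the samples come from $\mu_p$, then with probability at least $1-\delta$ its output satisfies, for every $\rho\le R$ and every $\rho$-window with base $p$,*
$$\Pr\big[\hat h(S)\le f(S)\le\alpha(\rho)\hat h(S)\text{ for all }S\text{ in the window}\big]\ge1-\varepsilon.$$

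*For $f\in$ SMW-$(k-1)$, both parts also hold with $w=k$ and $\alpha(\rho)=O(k^2\rho^k\log(2R^k/\varepsilon))$.*

*Proof.* Let $\widehat\Pr$ denote frequency in the sample. Each sample is claimed only once, so
$$\sum_TR^{|T|}\,\widehat\Pr[T\subseteq S,\ f(S)<\hat g(T)]\le\lambda.\tag{8}$$
Moreover, for all $|T|\le w$ and all $\theta$,
$$\lambda\,\widehat\Pr[T\subseteq S,\ \hat h(S)<\theta]\le R^{|T|}\,\widehat\Pr[T\subseteq S,\ f(S)<\theta].\tag{9}$$
This is trivial if $\theta\le\hat g(T)$ or if $\theta$ exceeds all labels. Otherwise, $T$ was rejected at the least label $\theta'\ge\theta$. At that moment every claimed sample had $\hat h\ge\theta'$. So the left side of (9) is at most $\lambda y/\ell$, which is less than the right side, $R^{|T|}x/\ell$.

*Generalization.* Let $\mathcal D$ be the training distribution and $p$ its base. Let $M\le(n+1)^w$ be the number of sets of size at most $w$. Take
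$$\xi=\frac{\lambda^2}{2MR^{2w}},\qquad\ell=\left\lceil\frac{M+\ln(2/\delta)}{\xi^2}\right\rceil.$$
For each $T$, the events $\{T\subseteq S,\ f(S)<\theta\}$ form a chain. By the Dvoretzky–Kiefer–Wolfowitz inequality (Massart 1990), all their frequencies are within $\xi$ of their probabilities, except with probability $2e^{-2\ell\xi^2}$.

An event $\{T\subseteq S,\ \hat h(S)<\theta\}$ says that $S$ contains $T$ and no member of some family of sets of size at most $w$. There are at most $M2^M$ such events, and Hoeffding's inequality gives the same bound for each.

So with probability at least $1-2M(2^M+1)e^{-2\ell\xi^2}\ge1-\delta$, all frequencies in (8) and (9) are accurate to within $\xi$. Assume this from now on. Then (8) gives
$$\sum_TR^{|T|}\Pr_{\mathcal D}[T\subseteq S,\ f(S)<\hat g(T)]\le2\lambda.\tag{10}$$
By Lemma 4, $\Pr_{\mathcal D}[T\subseteq S,\ f(S)<g(T)]\le R^{|T|}p^T\eta_{|T|}$. Applying (9) with $\theta=g(T)$, and then (4), we obtain
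$$\sum_{T\in\mathcal E}R^{|T|}\Pr_{\mathcal D}[T\subseteq S,\ \hat h(S)<g(T)]\le\frac{2MR^{2w}\xi+2\eta_0}\lambda\le2\lambda.\tag{11}$$

*Accuracy.* If $\hat h$ is wrong on $S$, then one of the following holds.

1. $\hat h(S)>f(S)$. Then $S$ satisfies one of the events in (10).
2. $\hat h(S)<h(S)$. Then $S$ satisfies one of the events in (11).
3. $f(S)>\alpha(\rho)h(S)$. Then (7) fails.

For (a), the total probability is at most $4\lambda+\lambda^2<\varepsilon$.

For (b), we have $\mathcal D=\mu_p$. Apply Lemma 4 to the monotone functions $f$ and $\hat h$. The factors $R^{|T|}$ in (10) and (11) absorb the loss, so each of cases 1 and 2 occurs somewhere in the window with probability at most $2\lambda$. The total is again less than $\varepsilon$.

The last claim follows in the same way from the second case of Corollary 1, with $\gamma=1$. □

### Lower Bounds

The following bounds are information-theoretic, and hold even when the learner knows the distribution.

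**Theorem 5** (The Factor Is Optimal). *Fix $k$ and $1\le\alpha<\rho^k$. For all large $n$, there is a $\rho$-semi-random distribution under which learning MPH-$k$ with factor $\alpha$ and parameters $(1/8,1/8)$ requires $2^{\Omega(n)}$ samples.*

**Theorem 6** (The Factor Is Optimal for Independent Training Data). *Fix $k$ and $1\le\alpha<\rho^k$. Achieving the guarantee of Theorem 4(b) for $\rho$-windows, with factor $\alpha$ and $\varepsilon=\delta=1/8$, requires $2^{\Omega(n)}$ samples, even for SD-$(k-1)$.*

**Theorem 7** (The Exponent Must Grow). *Fix $k$ and $\gamma$ with $b=\lfloor k/\gamma\rfloor\ge2$. For all large $n$, there is a product distribution under which learning MPH-$k$ with factor $1+\gamma$ and parameters $(1/(24\sqrt b),1/8)$ requires more than $(n/b)^b/2$ samples.*

## Omitted Proofs

*Proof of Lemma 1.* If $f(S)=0$, take $a=0$. Assume $f(S)>0$.

For MPH-$k$, take hyperedge weights $c$ that attain the maximum at $S$, and set $a_i=\sum_{e:\,i\in e\subseteq S}c_e/f(S)$. Each hyperedge is counted at most $k$ times, so $a(S)\le k$. Each hyperedge lost in passing from $S$ to $S'$ is counted at least once in $a(S\setminus S')$, which gives the required inequality.

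For SMW-$(k-1)$, partition $S$ greedily into blocks. Start with $B_0=\emptyset$. Obtain $B_t$ from $B_{t-1}$ by adding a nonempty block of at most $k$ new items of $S$ with the largest possible marginal, $\Delta_t$. Give each item of this block the price $\Delta_t/f(S)$. The marginals sum to at most $f(S)$, so $a(S)\le k$.

Add the items of $S\setminus S'$ to $S'$ in block order. When an item $v$ of block $t$ is added, the current set $C$ contains $B_{t-1}$. By (1), some $T\subseteq C\setminus B_{t-1}$ with $|T|\le k-1$ satisfies
$$f(v|C)\le f(v|B_{t-1}\cup T)\le f(T\cup\{v\}|B_{t-1})\le\Delta_t.$$
Summing gives $f(S)-f(S')\le a(S\setminus S')f(S)$.

Finally, (1) with $B=\emptyset$ bounds every single-item marginal inside $S$ by $\max\{f(T):T\subseteq S,\ |T|\le k\}$. Each $\Delta_t$ is a sum of at most $k$ such marginals. □

*Proof of Lemma 2.* The prices of any set $Z$ give $\sum_{i\in Z}(f(Z)-f(Z\setminus\{i\}))\le kf(Z)$. Let $Z=S\cap J$ and $\Phi(t)=\mathbb Ef(Z)$. Differentiating in each coordinate,
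$$t\Phi'(t)=\mathbb E\sum_{i\in Z}\big(f(Z)-f(Z\setminus\{i\})\big)\le k\Phi(t).$$
So $t^{-k}\Phi(t)$ is nonincreasing on $(0,1]$, and its value at 1 is $f(S)$. □

*Proof of (5).* Let $x_t=\ln(\Gamma mr_t)$. Then $x_0\le2\ln\Gamma+\ln m$ and $r_{t+1}\le901m^2x_tr_t$. Let $D=(Cm\ln\Gamma)^2$ for a large absolute constant $C$. By induction on $t\le m$,
$$x_t\le x_0+m\ln(901m^2D)\le D.$$
Hence $r_m\le2L(901m^2D)^m$. □

*Proof of Lemma 7.* The family $\mathcal A=\{Y':f(Y')\le g(\emptyset)\}$ has probability more than $e^{-L}$. By Talagrand's inequality, $d(Y,\mathcal A)<\sqrt{8L}$ except with probability $e^{-L}=\eta_0$. Fix such a $Y$ and any $Z\subseteq Y$.

Let $b=f(Z)a$, where $a$ is the price vector of $Z$ from Lemma 1. Then $b(Z)\le kf(Z)$. Since $g(T)\ge f(T)$, we also have $b_i\le kh(Z)$. So some $Y'\in\mathcal A$ satisfies
$$b(Z\setminus Y')\le\sqrt{8L}\,\|b\|_2\le\sqrt{8k^2L\,h(Z)f(Z)}\le\tfrac12f(Z)+4k^2L\,h(Z).$$
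Moreover, $f(Z)-b(Z\setminus Y')\le f(Z\cap Y')\le g(\emptyset)\le h(Z)$. Together these give $f(Z)\le(2+8k^2L)h(Z)\le10k^2L\,h(Z)$. □

For the lower bounds, note that $S\mapsto|S\cap A|^k$ counts the $k$-tuples from $A$ that lie in $S$. Any maximum of such functions is therefore in MPH-$k$. This includes $\min(|S|,t)^k$, which is the maximum over all $A$ of size $t$.

*Proof of Theorem 5.* Choose $\zeta>0$ with $(1/\rho+4\zeta)^{-k}>\alpha$. Set
$$s=\lfloor\zeta n\rfloor,\qquad t=\lceil(1/\rho+3\zeta)s\rceil,\qquad N=\lfloor e^{\zeta^2s/2}\rfloor.$$
For large $n$ we have $s^k>\alpha t^k$.

By Hoeffding's inequality for sampling without replacement, two random $s$-sets share more than $2\zeta s$ items with probability at most $e^{-2\zeta^2s}$. So there are $s$-sets $A_1,\dots,A_N$ whose pairwise intersections have size at most $2\zeta s$.

Let $\mathcal D$ draw $S=A_j\cup Y$, where $j$ is uniform and $Y$ contains each item independently with probability $1/\rho$. This distribution is $\rho$-semi-random, with $p_i=1/\rho$ and $q_i=1$. For a uniform $\sigma\in\{0,1\}^N$, the target is
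$$f_\sigma(S)=\max\Big\{\min(|S|,t),\ \max_{j}\sigma_j|S\cap A_j|\Big\}^k.$$

Call $Y$ *typical* if $|Y\cap A_i|\le(1/\rho+\zeta)s$ for all $i$. This fails with probability at most $Ne^{-2\zeta^2s}$. For typical $Y$, the value $f_\sigma(A_j\cup Y)$ is $s^k$ if $\sigma_j=1$, and $t^k$ otherwise.

Suppose the learner has at most $N/4$ samples. With probability at least $3/4-o(1)$, all the sets $Y$ in training and testing are typical, and the test index $j$ did not occur in training. In that case $\sigma_j$ remains uniform given the training data and the test set. No prediction is valid for both $s^k$ and $t^k$, so the expected error is at least $3/8-o(1)$. A learner with parameters $(1/8,1/8)$ has expected error at most $1/4$. □

*Proof of Theorem 6.* Choose $\zeta>0$ with $(\rho^{-k}+2\zeta)\alpha<1$. Fix $b=\lfloor n/k\rfloor$ disjoint blocks of $k$ items. Let $f_1(S)$ count the blocks contained in $S$, and let $f_2=\min(f_1,t)$ with $t=\lceil(\rho^{-k}+\zeta)b\rceil$. For either function, only items in the same block can raise an item's marginal. So both lie in SD-$(k-1)$.

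Take $p_i=1/\rho$. By Hoeffding's inequality, the two functions agree on all of $e^{\zeta^2b}$ samples from $\mu_p$, with probability $1-o(1)$.

The window with $q_i=1$ always contains $[n]$, so a successful hypothesis must be valid there. But $f_1([n])=b>\alpha t=\alpha f_2([n])$ for large $n$, and no hypothesis is valid for both functions. The two success probabilities therefore sum to at most $1+o(1)$, and cannot both be at least $7/8$. □

*Proof of Theorem 7.* We adapt the construction in Zhang's (2019) Theorem 3. Let $\mathcal A$ contain each $b$-set independently with probability $1/2$. Let $f(S)=b^k$ if $S$ contains a member of $\mathcal A$, and $f(S)=\min(|S|,b-1)^k$ otherwise. This is the maximum of $|S\cap A|^k$ over $\mathcal A$ and all $(b-1)$-sets, so it lies in MPH-$k$. Its two possible values on a $b$-set have ratio at least $1+k/(b-1)>1+\gamma$.

Take $p_i=b/n$. With at most $(n/b)^b/2$ samples, a given $b$-set is contained in no sample with probability at least $1/2$. Its value is then independent of the training data. So the expected error, conditioned on $|S|=b$, is at least $1/4$.

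For large $n$, $\Pr[|S|=b]\ge1/(3\sqrt b)$. A learner with the stated parameters would therefore have conditional error at most $1/8$ with probability at least $7/8$. Its expected conditional error would be at most $15/64<1/4$, a contradiction. □
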